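# Identifying Continuous Time Bayesian Networks from Time Slices: A Square-Root Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A continuous time Bayesian network (CTBN) has a unique minimal graph. We determine, up to a constant factor, how coarsely time can be sliced before this graph ceases to be identifiable. Consider networks in which each variable changes at rate at most $\lambda$ and the whole system changes at rate at most $\Lambda$. The classical criterion guarantees identifiability for slices shorter than $\pi/\Lambda$. We show that a network is identifiable within this class for all slices of length at most $1/(100\sqrt{\lambda\Lambda})$, whatever its graph and domain sizes. Conversely, if $30\lambda\le\Lambda\le n\lambda$, then for every slice length of at least $40/\sqrt{\lambda\Lambda}$ the class contains irreducible networks on $n$ binary variables with different minimal graphs and identical time-sliced dynamics. For $n$ variables with rates at most one, the threshold is therefore of order $n^{-1/2}$. Among such networks with Markov blankets of size at most $d$, it is of order $d^{-1/2}$, up to a factor $\log n$. The same construction shows that identification can require a number of slices exponential in $\Lambda$ times the slice length.

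## 1 Introduction

Many systems change continuously but are recorded on a schedule. Patients are examined at regular visits, firms report once a quarter, and servers are polled at fixed intervals. We would like to know whether such records reveal which parts of a system act on which others.

Continuous time Bayesian networks (Nodelman et al., 2002) give this question a precise form. Nodelman et al. (2003) showed that a Markov process whose variables change one at a time has a unique minimal CTBN graph, and they gave a method for learning it from complete trajectories. They also observed that a dynamic Bayesian network (DBN) for the same process becomes entangled, in a way that depends on the slice length $\Delta$. Entanglement makes the graph hard to read, but it need not destroy information. We ask for which $\Delta$ the exact time-sliced model still determines the graph.

For unstructured chains, this is the classical *aliasing* problem. Distinct intensity matrices can give the same transition matrix (Speakman, 1967; Singer & Spilerman, 1976). This cannot happen if all exit rates are at most $\Lambda$ and $\Lambda\Delta<\pi$, because the principal matrix logarithm then recovers the intensities (Cuthbert, 1972, 1973; Davies, 2010). More recent sampling criteria rest on the same spectral argument (Yue et al., 2016; Bauer et al., 2024). Blevins (2017, 2025) uses linear restrictions, including the absence of simultaneous moves, to obtain identification for generic parameters. Such results leave open whether exceptional parameters exist at a given $\Delta$.

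We study networks that also satisfy a bound $\lambda$ on the rate of each single variable. Within this class, we prove that aliasing is impossible for $\Delta\le 1/(100\sqrt{\lambda\Lambda})$. When $30\lambda\le\Lambda\le n\lambda$, we construct irreducible binary networks with different graphs that are aliased at any prescribed $\Delta\ge40/\sqrt{\lambda\Lambda}$. The transition from the first regime to the second has a simple interpretation. At the classical scale, a slice begins to contain two transitions. At our scale, it can begin to contain two transitions *of the same variable*.

Both directions are unexpected when $\lambda=1$ and $\Lambda=n$. A slice may contain on the order of $\sqrt n$ transitions, in unknown order, and still determine every parameter. Yet the graph can be lost completely while each variable has probability only $O(n^{-1/2})$ of changing in a slice. We also extend the result, with a logarithmic loss, to networks with small Markov blankets, and derive its consequences for structure learning.

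## 2 Time-Sliced CTBNs

### 2.1 Intensity Matrices and Structure

Let $X_1,\dots,X_n$ have finite domains. For joint states $x,y$, write $x\sim_i y$ if they differ exactly in coordinate $i$, and $x\sim y$ if this holds for some $i$. A matrix indexed by joint states is *variable-based* if its off-diagonal entries vanish unless $x\sim y$.

We identify a CTBN with its joint intensity matrix $Q$. This is a variable-based matrix with nonnegative off-diagonal entries and zero row sums. A directed graph is an *S-map* for $Q$ if the intensities of each variable depend only on that variable and its parents. There is a unique minimal S-map, contained in all the others (Nodelman et al., 2003, Theorem 5.6). It has the edge $X_j\to X_i$ exactly when changing $x_j$ alone can change an intensity of $X_i$.

**Definition 2.1** *For $0<\lambda\le\Lambda$, the class $\mathcal Q(\lambda,\Lambda)$ consists of the CTBNs such that, for all $x$ and $i$,*
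$$\sum_{y\sim_i x}Q(x,y)\le\lambda,\qquad \sum_{y\sim x}Q(x,y)\le\Lambda. \tag{1}$$

The first condition implies the second with $\Lambda=n\lambda$.

### 2.2 Aliasing

Observing all variables at times $0,\Delta,2\Delta,\dots$ gives a Markov chain with transition matrix $e^{\Delta Q}$. This is the transition model of the exact DBN.

**Definition 2.2** *Two distinct CTBNs $Q,Q'$ over the same variables are* aliased at $\Delta>0$ *if $e^{\Delta Q}=e^{\Delta Q'}$.*

**Example 2.3** Let $n$ independent variables each move around a directed three-cycle at rate one. Then $Q$ has the eigenvalue $n(e^{2\pi\mathrm i/3}-1)$, whose imaginary part is $n\sqrt3/2$. The principal logarithm therefore fails to return $\Delta Q$ once $\Delta>2\pi/(\sqrt3\,n)$. Thus a better eigenvalue bound cannot carry the classical argument beyond the scale $1/n$.

## 3 Identification Below the Threshold

The proof treats the two parts of an intensity matrix differently. The off-diagonal part has row sums as large as $\Lambda$, but on walks that end near their starting point it has effective size
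$$\rho=\sqrt{\lambda\Lambda}.$$
The diagonal part admits no such improvement. However, it is real, and we can control it with a function that is bounded on the real axis.

### 3.1 Counting Walks

Call a matrix *admissible* if it is nonnegative and variable-based, has zero diagonal, and satisfies the bounds (1). For any matrix $M$, define the seminorm
$$\|M\|=\max_{x,i}\ \max\Big\{\frac{|M(x,x)|}{\rho},\ \frac1\Lambda\sum_{y\sim x}|M(x,y)|,\ \frac1\lambda\sum_{y\sim_i x}|M(x,y)|\Big\}.$$
It is a norm on variable-based matrices. The next lemma uses the pairing argument familiar from moment estimates.

**Lemma 3.1** *A product $\Pi$ of $m\ge1$ admissible matrices satisfies $\|\Pi\|\le b_m\rho^{m-1}$, where $b_m=2^ms^s$ and $s=(m+1)/2$.*

*Proof.* Expand $\Pi(x,y)$ as a sum over walks of length $m$. Call a variable *old* once the walk has changed it. When bounding the sum over $y\sim_i x$, also regard $X_i$ as old from the start. A step is *fresh* if it changes a variable that is not yet old.

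Fix which steps are fresh, in one of at most $2^m$ ways, and let $f$ be their number. A variable that changes and ends at its initial value must change at least twice. Hence:

- $f\le m/2$ if $y=x$;
- $f\le s$ if $y\sim x$;
- $f\le s-1$ if $y\sim_i x$ and $X_i$ is old from the start.

In each case there are never more than $s$ old variables. From any state, the fresh steps have total weight at most $\Lambda$, and the other steps have total weight at most $\mu=\min(s\lambda,\Lambda)$. The walks with the fixed pattern thus have total weight at most $\Lambda^f\mu^{m-f}$, which is nondecreasing in $f$. In the three cases this is at most
$$s^{m/2}\rho^m,\qquad s^{s-1}\Lambda\rho^{m-1},\qquad s^s\lambda\rho^{m-1},$$
respectively. Summing over patterns proves the claim. ∎

### 3.2 Filtering the Diagonal

Let $\varphi(z)=\int_0^\Delta e^{tz}\,dt$. We need multiples of $\varphi$ whose derivatives are small on the whole real axis. We obtain them by Gaussian damping, a device also used in the study of quantum spin systems (Hastings, 2004).

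**Lemma 3.2** *For each real $v$ there is a function $g_v$, equal to $\varphi$ times an entire function, such that $g_v(v)=1$ and, for all $\ell\ge1$,*
$$\sup_{u\in\mathbb R}\frac{|g_v^{(\ell)}(u)|}{\ell!}\le a_\ell:=e\Big(\frac{e\Delta^2}{8\ell}\Big)^{\ell/2}.$$

*Proof.* Let
$$g_v(z)=\exp\Big(-\frac{\Delta^2(z-v)^2}{16}\Big)\int_0^\Delta e^{(t-\Delta/2)(z-v)}\,\frac{e^{tv}\,dt}{\varphi(v)}.$$
The integral equals $e^{-\Delta(z-v)/2}\varphi(z)/\varphi(v)$, so $g_v$ has the required form. The measure $e^{tv}dt/\varphi(v)$ is a probability measure on $[0,\Delta]$. Hence $g_v(v)=1$, and for real $\alpha,\beta$,
$$|g_v(v+\alpha+\mathrm i\beta)|\le\exp\Big(\frac{\Delta|\alpha|}2-\frac{\Delta^2\alpha^2}{16}+\frac{\Delta^2\beta^2}{16}\Big)\le\exp\Big(1+\frac{\Delta^2\beta^2}{16}\Big).$$
Apply Cauchy's estimate on the circle of radius $\sqrt{8\ell}/\Delta$ about $u$. ∎

We can now prove our main positive result.

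**Theorem 3.3** *If $\Delta\le1/(100\sqrt{\lambda\Lambda})$, then no two members of $\mathcal Q(\lambda,\Lambda)$ are aliased at $\Delta$.*

*Proof.* Suppose that $Q,Q'$ are aliased. Let $A,A'$ be their off-diagonal parts, let $D=Q-Q'$, and let $\varepsilon=\|D\|>0$.

Consider the linear map $\mathcal A(M)=QM-MQ'$. We have $\mathcal A(I)=D$ and $e^{t\mathcal A}(I)=e^{tQ}e^{-tQ'}$. Therefore
$$\varphi(\mathcal A)D=e^{\Delta Q}e^{-\Delta Q'}-I=0,$$
and so $g_v(\mathcal A)D=0$ for every real $v$.

Regard $\mathcal A$ as a matrix indexed by pairs $p=(x,y)$. Its diagonal entries are the real numbers $v(p)=Q(x,x)-Q'(y,y)$. Its off-diagonal part is $\mathcal B(M)=AM-MA'$. For any entire function $g$,
$$(g(\mathcal A)D)(p_0)=\sum_{\ell\ge0}\ \sum_{p_1,\dots,p_\ell}g[v(p_0),\dots,v(p_\ell)]\ \mathcal B(p_0,p_1)\cdots\mathcal B(p_{\ell-1},p_\ell)\,D(p_\ell), \tag{2}$$
where brackets denote divided differences. This expansion is known (see, e.g., Albash et al., 2017). For $g(z)=z^N$ it follows by multiplying out, since the divided difference is the complete homogeneous symmetric polynomial of degree $N-\ell$. The general case follows by absolute convergence.

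By the Hermite–Genocchi formula (Higham, 2008), a divided difference of order $\ell$ at real points has modulus at most $\sup_{\mathbb R}|g^{(\ell)}|/\ell!$. For each $p_0$, apply (2) with $g=g_{v(p_0)}$. The left side is zero, and the term $\ell=0$ is $D(p_0)$. The bounds $a_\ell$ do not depend on $p_0$, so we obtain the entrywise inequality
$$|D|\le\sum_{\ell\ge1}a_\ell\sum_{j=0}^{\ell}\binom\ell j A^j\,|D|\,(A')^{\ell-j}. \tag{3}$$

By the definition of $\varepsilon$, we have $|D|\le\varepsilon(\rho I+E)$ entrywise for some admissible $E$. Substituting into (3) and applying Lemma 3.1 gives
$$\varepsilon\le\varepsilon\sum_{\ell\ge1}a_\ell(2\rho)^\ell(b_\ell+b_{\ell+1}).$$
Now
$$b_\ell+b_{\ell+1}\le2b_{\ell+1}=(2\ell+4)^{(\ell+2)/2}\le2e(\ell+2)(2\ell)^{\ell/2}.$$
With $q=\sqrt e\,\Delta\rho<1/60$, it follows that
$$1\le2e^2\sum_{\ell\ge1}(\ell+2)q^\ell\le\frac{6e^2q}{(1-q)^2}<0.8,$$
a contradiction. ∎

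## 4 Aliased Networks

We now show that Theorem 3.3 is tight up to its constant. In our construction, some variables influence only the *order* in which two other variables are switched on. The effect of this influence on the transition matrix is a damped oscillation, which vanishes in every entry after one period. Many slow routes combine to make the period short.

### 4.1 The Construction

Fix integers $k\ge3$ and $r\ge1$. We use $n=10k-1+r$ binary variables:

- a set $S$, split into classes $S_0,S_1,S_2$ of size $3k$, with subscripts read modulo 3;
- a set $C$ of size $k-1$;
- variables $Y_1,\dots,Y_r$.

Write a state as $(x,y)$, where $x\subseteq S\cup C$ is the set of variables that are on and $y\in\{0,1\}^r$.

A *source* is a set $\{a\}$ with $a\in S$. A *link* is a pair of elements of $S$ from different classes. A *triangle* is a triple with one element from each class. A *marked link* is a set $u\cup\{c\}$, where $u$ is a link and $c\in C$. These four kinds of sets are *active*. All others, including $\varnothing$, are *idle*.

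Label each class by $1,\dots,3k$. If the labels of a triangle $\tau$ sum to $j$ modulo 3, its *base* is the link $\beta(\tau)=\tau\setminus S_j$. Each link lies in $3k$ triangles and is the base of exactly $k$ of them.

Let $p=k/(3k-1)$. We first define a network $Q_0$. While $x$ is active, $y$ does not change, and the transitions are as follows.

| From | To | Number of targets | Rate of each |
|---|---|---|---|
| source $\{a\}$ | links containing $a$ | $6k$ | $1/6$ |
| link $u$ | triangles $\tau\supset u$ with $\beta(\tau)\ne u$ | $2k$ | $p$ |
| link $u$ | $u\cup\{c\}$, $c\in C$ | $k-1$ | $p$ |
| triangle $\tau$ | $\beta(\tau)$ | $1$ | $1$ |
| triangle $\tau$ | $\tau\cup\{c\}$, $c\in C$ | $k-1$ | $1$ |
| marked link $u\cup\{c\}$ | $\tau\cup\{c\}$ with $\beta(\tau)=u$ | $k$ | $1$ |

Every active state has exit rate exactly $k$.

While $x$ is idle, each $Y_j$ flips at rate $1/r$. Each variable in $S\cup C$ flips at rate $1$, except that a source may be entered only from $\varnothing$.

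For any function $h:\{0,1\}^r\to[0,1]$, let $Q_h=Q_0+D_h$. The only nonzero entries of $D_h$ are
$$D_h\big((\{a\},y),(\{a,b\},y)\big)=\begin{cases}+h(y)/6,& a\in S_j,\ b\in S_{j+1},\\ -h(y)/6,& a\in S_j,\ b\in S_{j-1}.\end{cases}$$

**Lemma 4.1** *Each $Q_h$ is irreducible and belongs to $\mathcal Q(1,10k)$. For $a\in S$, its minimal S-map contains $Y_j\to a$ if and only if $h$ depends on $y_j$.*

*Proof.* The rows of $D_h$ sum to zero, and all transition rates of $Q_h$ lie in $[0,1]$. An idle state has exit rate at most $(10k-1)+1$. This proves membership in the class. The intensities of $a$ involve $y$ only through the rates $(1\pm h(y))/6$, which proves the claim about edges.

For irreducibility, first fix $y$. Neighboring idle sets communicate directly. Adding an element of $C$ to an idle set leaves it idle. Since $|C|\ge2$, all sets containing $C$ are idle, and they form a subcube. Hence all idle sets communicate.

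Every source is reachable from $\varnothing$, and every link is reachable from one of its endpoints. Every triangle and marked link is reachable from a link. Conversely, every active set leads to an idle set $\tau\cup\{c\}$. Finally, $y$ changes freely while $x$ is idle. ∎

### 4.2 The Sliced Dynamics

Let $K=Q_0+kI$ and $\omega=\sqrt{kp}=k/\sqrt{3k-1}$. The diagonal of $K$ vanishes at active states.

**Lemma 4.2** *For all $h$ and $t$,*
$$e^{tQ_h}-e^{tQ_0}=e^{-kt}\Big(\frac{\sin\omega t}{\omega}D_h+\frac{1-\cos\omega t}{\omega^2}D_hK\Big). \tag{4}$$

*Proof.* Write $D=D_h$. We first show that
$$D^2=0,\qquad KD=0,\qquad DK^2=-\omega^2D. \tag{5}$$
None of the transitions involved changes $y$, so we suppress it.

The first identity holds because $D$ has nonzero rows only at sources and nonzero columns only at links.

For the second, the column of $K$ at a source has a single nonzero entry, equal to $1$, in row $\varnothing$. So the only possibly nonzero row of $KD$ is the sum of the rows of $D$. This sum is zero, because the two endpoints of a link contribute opposite signs.

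For the third, let $\nu$ be the row of $D$ at a source $\{a\}$. The values of $\nu$ on the three links of any triangle sum to zero. Indeed, a triangle containing $a$ has one link of each sign, and $\nu$ vanishes on the links of all other triangles. Hence $\nu K$ is supported on triangles and marked links, with
$$(\nu K)(\tau)=-p\,\nu(\beta(\tau)),\qquad(\nu K)(u\cup\{c\})=p\,\nu(u).$$
Multiply by $K$ again. A set $\tau\cup\{c\}$ receives contributions from $\tau$ and from $\beta(\tau)\cup\{c\}$, and these cancel. A link $u$ receives $-p\,\nu(u)$ from each of the $k$ triangles based on it. No other set receives anything. Thus $\nu K^2=-kp\,\nu$, proving (5).

By (5), $Q_hD=-kD$ and $De^{sK}=D\cos\omega s+DK\,\omega^{-1}\sin\omega s$. Duhamel's formula gives
$$e^{tQ_h}-e^{tQ_0}=\int_0^te^{(t-s)Q_h}De^{sQ_0}\,ds=e^{-kt}\int_0^tDe^{sK}\,ds,$$
and integrating yields (4). ∎

At $t=2\pi/\omega$, all the networks $Q_h$ therefore have the same transition matrix. Rescaling time gives the following.

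**Theorem 4.3** *Let $30\lambda\le\Lambda\le n\lambda$ and $\Delta\ge40/\sqrt{\lambda\Lambda}$. Then $\mathcal Q(\lambda,\Lambda)$ contains two irreducible CTBNs on $n$ binary variables that are aliased at $\Delta$ and have different minimal S-maps.*

*Proof.* Take $k=\lfloor\Lambda/(10\lambda)\rfloor$, $r=n-10k+1$, and $h(y)=y_1$. Since $k\ge3$, we have $k\ge3\Lambda/(40\lambda)$. Hence
$$2\pi/\omega\le2\pi\sqrt{3/k}\le2\pi\sqrt{40\lambda/\Lambda}<40\sqrt{\lambda/\Lambda}.$$
Thus $\gamma=2\pi/(\omega\Delta)$ is at most $\lambda$. By Lemmas 4.1 and 4.2, the networks $\gamma Q_0$ and $\gamma Q_h$ have the required properties. ∎

The ambiguity can be large. Taking $r=10k+1$ gives more than $2^{n/2}$ minimal S-maps with a common time-sliced model, two of which differ in more than $n^2/5$ edges. In $Q_0$, the variables $S\cup C$ evolve with no influence from the $Y_j$. In one of its aliases, every $Y_j$ is a parent of every variable in $S$.

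## 5 Sparse Networks

In a sparse network, one expects the neighborhood size to take the place of $n$. Local commutator expansions have been used in this way to learn quantum dynamics, at times inversely related to the local interaction strength (Haah et al., 2024; Lewis et al., 2026). We combine such an expansion with the pairing argument of Section 3.

Recall that the *Markov blanket* of a variable consists of its parents, its children, and the other parents of its children.

**Theorem 5.1** *For $d\ge1$, consider the networks in $\mathcal Q(\lambda,n\lambda)$ on $n$ variables whose minimal S-maps have Markov blankets of size at most $d$.*

*(a) No two of them are aliased at any $\Delta\le\dfrac1{600\,\lambda\sqrt d\,(1+\ln n)}$.*

*(b) If $30\le d\le n$ and $\Delta\ge40/(\lambda\sqrt d)$, there are two such networks, binary and irreducible, that are aliased at $\Delta$ and have different minimal S-maps.*

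For (b), apply Theorem 4.3 to $d$ variables with $\Lambda=d\lambda$, and add $n-d$ isolated variables flipping at rate $\lambda$. The rest of this section proves (a).

### 5.1 A Band-Limited Filter

Put $\omega_0=2\pi/\Delta$ and $\sigma=(4\Delta/\pi)(1+\ln n)$. The filter below uses the classical device of multiplying sinc functions (Ingham, 1934).

**Lemma 5.2** *For each real $v$ there is a linear functional $\Phi_v$ on entire functions of $t$, continuous under locally uniform convergence, such that:*

- *$\Phi_v(e^{vt})=1$;*
- *$\Phi_v(e^{\mathrm i\omega_0mt})=0$ for integers $m$ with $0<|m|\le n$;*
- *$|\Phi_v(t^\ell e^{\theta t})|\le\sigma^\ell$ for all real $\theta$ and integers $\ell\ge0$.*

*Proof.* Let $w_m=\mathrm i\omega_0m-v$ and $\operatorname{sinc}z=(\sin z)/z$. Define
$$g(z)=\prod_{0<|m|\le n}\Big(1-\frac{(z-v)^2}{w_m^2}\Big)\operatorname{sinc}^2\Big(\frac{2(z-v)}{|w_m|}\Big).$$
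Then $g(v)=1$ and $g(\mathrm i\omega_0m)=0$. The exponential type of $g$ is at most $\sum_m4/|w_m|\le\sigma$.

For real $\xi$, we have $(1+\xi^2)\operatorname{sinc}^2(2\xi)\le1$. This is immediate for $|\xi|\ge1$. For $|\xi|\le1$, it follows from $\operatorname{sinc}^2(2\xi)\le\cos^2\xi\le1/(1+\xi^2)$. Hence $|g|\le1$ on $\mathbb R$.

Bernstein's inequality states that an entire function of exponential type at most $\sigma$, bounded by $1$ on $\mathbb R$, has its $\ell$th derivative bounded there by $\sigma^\ell$ (Boas, 1954, Chapter 11). Set
$$\Phi_v(f)=\sum_{j\ge0}g^{(j)}(0)f^{(j)}(0)/j!.$$
Cauchy's estimate gives $|\Phi_v(f)|\le2\sup_{|t|\le2\sigma}|f(t)|$. Finally, $\Phi_v(t^\ell e^{\theta t})=g^{(\ell)}(\theta)$ for every complex $\theta$, which gives the three properties. ∎

### 5.2 The Local Expansion

*Proof of Theorem 5.1(a).* Suppose that $Q,Q'$ are aliased. Split the matrices into diagonal and off-diagonal parts:
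$$Q=V+A,\qquad Q'=V'+A',\qquad D=Q-Q'=W+E.$$
Let $A_j,A'_j,E_j$ be the parts of $A,A',E$ that change $X_j$. Let $N_j$ consist of $j$ and its Markov blankets in both networks. Then $|N_j|\le\kappa:=3d$, and the relation $j'\in N_j$ is symmetric. Writing $W(x)$ for $W(x,x)$, define
$$\varepsilon=\max\Big\{\max_{x,i}\frac1\lambda\sum_{y\sim_ix}|E(x,y)|,\ \ \max_{x\sim y}\frac{|W(x)-W(y)|}{\lambda\sqrt\kappa}\Big\}>0.$$

*A periodic function.* Write $\operatorname{ad}_M(Z)=MZ-ZM$. For a matrix $Z$, let
$$G(t)=e^{t\operatorname{ad}_Q}\operatorname{ad}_D\,e^{-t\operatorname{ad}_{Q'}}(Z).$$
This is the derivative of $U(t)ZU(t)^{-1}$, where $U(t)=e^{tQ}e^{-tQ'}$ has period $\Delta$. The entries of $G$ are thus periodic exponential polynomials of mean zero. By linear independence of the functions $t^je^{zt}$, they are linear combinations of the $e^{\mathrm i\omega_0mt}$ with $m\ne0$.

By Gershgorin's theorem, the eigenvalues of $Q$ and $Q'$ have imaginary parts of modulus at most $n\lambda$. Hence only $|m|\le4n\lambda/\omega_0\le n$ can occur. Every $\Phi_v$ therefore annihilates every entry of $G$.

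*Two choices of $Z$.* Fix $x\sim_iy$. Let $Z_{ab}$ act as the matrix unit with a $1$ in position $(a,b)$ on $X_i$, and as the identity on the other variables. We use two cases:

1. $Z=Z_{x_ix_i}$, for which $G(0)(x,y)=-E(x,y)$.
2. $Z=Z_{x_iy_i}$, for which $G(0)(x,y)=W(x)-W(y)$.

Expand the first exponential in $G$ by the Dyson series
$$e^{t\operatorname{ad}_Q}=\sum_{j\ge0}t^j\int e^{ts_0\operatorname{ad}_V}\operatorname{ad}_A\,e^{ts_1\operatorname{ad}_V}\cdots\operatorname{ad}_A\,e^{ts_j\operatorname{ad}_V}\,ds,$$
and the second likewise. The integral is over nonnegative $s_0,\dots,s_j$ summing to one, a simplex of volume $1/j!$. Both series converge locally uniformly in $t$. The terms of total order $\ell$ have combined volume $2^\ell/\ell!$.

The term of order zero has $(x,y)$ entry $G(0)(x,y)e^{vt}$ for some real $v$. In case 1, this holds because $Z$ is diagonal. In case 2, it holds because $(x,y)$ is the only nonzero position of $Z$ in row $x$ or column $y$. Applying $\Phi_v$ thus bounds $|G(0)(x,y)|$ by the contributions of the terms of order $\ell\ge1$.

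In such a term, split $D$ into $W$ and $E$, and split each $A$, $A'$ and $E$ by variable. Each resulting piece has a sequence of variable indices $j_1,\dots,j_m$, read from the inside out. Here $m=\ell+1$ if the piece uses $E$, and $m=\ell$ if it uses $W$.

*Which sequences contribute.* Call a matrix $B$ *$j$-local* if $B(z,z')$ vanishes unless $z,z'$ agree outside coordinate $j$, and otherwise depends only on $z'_j$ and $z_{N_j}$. The matrices $A_j,A'_j,E_j$ are $j$-local, and $Z$ is $i$-local.

Changing $X_j$ affects only its own exit rate and those of its children. Hence $j$-locality is preserved by $\operatorname{ad}_W$ and by conjugation with $e^{tV}$ or $e^{tV'}$. Each nested expression therefore lies in the algebra generated by local matrices at $i$ and at the indices used so far. A $j$-local matrix commutes with a $j'$-local one when $j\notin N_{j'}$. So a piece vanishes unless
$$j_b\in N_i\cup N_{j_1}\cup\dots\cup N_{j_{b-1}}\qquad\text{for all }b\le m.$$

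For the $(x,y)$ entry to be nonzero, every index other than $i$ that occurs must occur at least twice. In case 1, the index $i$ must also occur. The number $f$ of distinct indices other than $i$ is thus at most $(m-1)/2$ in case 1, and at most $m/2$ in case 2.

Choose the positions of their first occurrences, in at most $2^m$ ways. Each such position has at most $m\kappa$ possible values, and each other position has at most $m$. The number of contributing sequences is therefore at most $(2m)^m\kappa^{(m-1)/2}$ in case 1, and at most $(2m)^m\kappa^{m/2}$ in case 2.

*The size of a contribution.* Fix a sequence and the integration variables. Expand its $m$ off-diagonal commutators into $2^m$ products, and each product into walks starting at $x$. A walk contributes $c\,t^\ell e^{\theta t}$ with $\theta$ real. Its image under $\Phi_v$ has modulus at most $|c|\sigma^\ell$, whatever the value of $v$.

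If the piece uses $E$, then for each product the sum of $|c|$ over all walks and endpoints is at most $\varepsilon\lambda^m$. If it uses $W$, each walk carries a factor $W(z)-W(z')$, where $z,z'$ differ in at most $\ell+1$ coordinates. The sum is then at most $(\ell+1)\varepsilon\lambda\sqrt\kappa\cdot\lambda^m$.

In case 1, sum over $y\sim_ix$ and divide by $\lambda$. In case 2, divide by $\lambda\sqrt\kappa$. Both cases give the same bound, so
$$\varepsilon\le\varepsilon\sum_{\ell\ge1}\frac{(2\sigma\lambda\sqrt\kappa)^\ell}{\ell!}\Big[(4\ell+4)^{\ell+1}+(\ell+1)(4\ell)^\ell\Big].$$
Put $q=8e\sigma\lambda\sqrt\kappa$. The hypothesis on $\Delta$ gives $q<1/12$. Using $(\ell+1)^\ell\le e^\ell\ell!$, we obtain
$$1\le5\sum_{\ell\ge1}(\ell+1)q^\ell<\frac{115}{121},$$
a contradiction. ∎

## 6 Learning Structure from Slices

### 6.1 Consistency

Aliased networks with a common initial distribution generate identically distributed data. Under the conditions of Theorem 4.3, no structure learner can therefore be consistent for all irreducible members of the class. Below the threshold, a consistent learner exists.

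**Corollary 6.1** *Fix the variables and their domains, and let $\Delta\le1/(100\sqrt{\lambda\Lambda})$. There is an estimator that, for every irreducible $Q\in\mathcal Q(\lambda,\Lambda)$, recovers the minimal S-map from $N$ consecutive slices with probability tending to one as $N\to\infty$.*

*Proof.* The empirical transition matrix $\hat P$ differs from $e^{\Delta Q}$ by $O(N^{-1/2})$ in probability. Call a graph *feasible* if it is an S-map for some $Q'\in\mathcal Q(\lambda,\Lambda)$ with $e^{\Delta Q'}$ entrywise within $N^{-1/3}$ of $\hat P$. Return a feasible graph with the fewest edges, if there is one.

The minimal S-map $\mathcal G^*$ of $Q$ is feasible with probability tending to one. If $\mathcal G\not\supseteq\mathcal G^*$, the members of the class with S-map $\mathcal G$ form a compact set that excludes $Q$. By Theorem 3.3, their transition matrices are at positive distance from $e^{\Delta Q}$. With probability tending to one, all of these finitely many graphs are infeasible. ∎

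### 6.2 The Amount of Data

Identifiability does not imply that little data suffices. Our construction also shows that the number of slices needed can grow exponentially once $\Delta$ passes the classical scale $1/\Lambda$.

**Theorem 6.2** *Let $30\lambda\le\Lambda\le n\lambda$. There are two irreducible CTBNs in $\mathcal Q(\lambda,\Lambda)$ on $n$ binary variables, with different minimal S-maps and a common initial state, for which the following hold.*

*(a) Two fully observed trajectories, of two transitions each, distinguish them with error probability at most $1/3$.*

*(b) For every $\Delta>0$, achieving this error from time-sliced trajectories requires at least $\frac13e^{\Lambda\Delta/27}$ slice-to-slice observations in total.*

*Proof.* Take $k,r,h$ as in the proof of Theorem 4.3. Use the networks $\lambda Q_0$ and $\lambda Q_h$, started at $x=\varnothing$ with $y=(1,\dots,1)$.

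(a) The first transition enters a source $\{a\}$ with probability $9/10$. If $a\in S_j$, the second adds an element of $S_{j-1}$ with probability $1/2$ under $\lambda Q_0$, and with probability zero under $\lambda Q_h$. Choose $\lambda Q_0$ exactly when this happens in at least one trajectory. The error probability is at most $(11/20)^2<1/3$.

(b) Let $u=k\lambda\Delta\ge3\Lambda\Delta/40$. The absolute row sums of $D_h$ and $D_hK$ are at most $k$ and $k^2$. By (4), corresponding rows of the two transition matrices have total variation distance at most
$$\tfrac12e^{-u}\big(u+u^2/2\big)\le e^{-u/2}\le e^{-\Lambda\Delta/27}.$$
Coupling the two processes one slice at a time, $N$ observations have total variation distance at most $Ne^{-\Lambda\Delta/27}$. A test with error at most $1/3$ under both networks requires this distance to be at least $1/3$. ∎

Ivashkov et al. (2026) prove an exponential cost of coarse time resolution for quantum generators, using systems that mix almost completely within a slice. Here the cost arises even when $\lambda\Delta\to0$, so that each variable is nearly static.

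## 7 Discussion and Conclusions

We have shown that the identifiability of CTBN structure within $\mathcal Q(\lambda,\Lambda)$ survives time slicing up to slice lengths of order $1/\sqrt{\lambda\Lambda}$, and in the worst case no further. For $n$ variables with rates at most one, there is a wide range $1/n\ll\Delta\ll1/\sqrt n$ in which the principal logarithm can be wrong and learning can be very expensive, although the network is always determined. At a constant multiple of $1/\sqrt n$, even unlimited data can leave exponentially many structures indistinguishable.

We have not optimized the constants. As stated, Theorem 3.3 improves on the classical criterion only when $\Lambda/\lambda$ exceeds about $10^5$, so its contribution is the order of the threshold.

Three questions remain open. We do not know whether the factor $\ln n$ in Theorem 5.1 is necessary, or whether a bound on the number of parents can replace the bound on Markov blankets. Also, our aliased networks are irreducible but have some intensities equal to zero. Networks whose intensities are all bounded away from zero may tolerate longer slices.

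## References

Albash, T., Wagenbreth, G., & Hen, I. (2017). Off-diagonal expansion quantum Monte Carlo. *Physical Review E, 96*, 063309.

Bauer, M. T., Seifert, U., & van der Meer, J. (2024). *Stroboscopic measurements in Markov networks: Exact generator reconstruction vs. thermodynamic inference*. arXiv:2412.15642.

Blevins, J. R. (2017). Identifying restrictions for finite parameter continuous time models with discrete time data. *Econometric Theory, 33*, 739–754.

Blevins, J. R. (2025). *Identification and estimation of continuous-time dynamic discrete choice games*. arXiv:2511.02701.

Boas, R. P. (1954). *Entire functions*. New York: Academic Press.

Cuthbert, J. R. (1972). On uniqueness of the logarithm for Markov semi-groups. *Journal of the London Mathematical Society, 4*, 623–630.

Cuthbert, J. R. (1973). The logarithm function for finite-state Markov semi-groups. *Journal of the London Mathematical Society, 6*, 524–532.

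Davies, E. B. (2010). *Embeddable Markov matrices*. arXiv:1001.1693.

Haah, J., Kothari, R., & Tang, E. (2024). Learning quantum Hamiltonians from high-temperature Gibbs states and real-time evolutions. *Nature Physics, 20*, 1027–1031.

Hastings, M. B. (2004). Lieb-Schultz-Mattis in higher dimensions. *Physical Review B, 69*, 104431.

Higham, N. J. (2008). *Functions of matrices: Theory and computation*. Philadelphia: SIAM.

Ingham, A. E. (1934). A note on Fourier transforms. *Journal of the London Mathematical Society, 9*, 29–32.

Ivashkov, P., Romanov, N., Gong, W., Gu, A., Hu, H.-Y., & Yelin, S. F. (2026). *Ansatz-free learning of Lindbladian dynamics in situ*. arXiv:2603.05492.

Lewis, L., Tang, E., & Wright, J. (2026). *Learning the structure of open quantum systems*. arXiv:2606.30358.

Nodelman, U., Shelton, C. R., & Koller, D. (2002). Continuous time Bayesian networks. *Proceedings of the Eighteenth Conference on Uncertainty in Artificial Intelligence* (pp. 378–387).

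Nodelman, U., Shelton, C. R., & Koller, D. (2003). Learning continuous time Bayesian networks. *Proceedings of the Nineteenth Conference on Uncertainty in Artificial Intelligence*. arXiv:1212.2498.

Singer, B., & Spilerman, S. (1976). The representation of social processes by Markov models. *American Journal of Sociology, 82*, 1–54.

Speakman, J. M. O. (1967). Two Markov chains with a common skeleton. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete, 7*, 224.

Yue, Z., Thunberg, J., Ljung, L., Yuan, Y., & Gonçalves, J. (2016). *System aliasing in dynamic network reconstruction: Issues on low sampling frequencies*. arXiv:1605.08590.
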